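# Finite-State Synthesis with Partial Information and Extra Bandwidth: A Gap Theorem and a Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthesis of concurrent processes with partial information is undecidable, but becomes decidable if the processes share everything they see. We ask whether sharing a little is enough. For synchronous games, we look for an algorithm that either refutes a specification or returns a finite-state solution that broadcasts, on average, at most $\varepsilon$ extra bits per round. Our main result is that no such algorithm exists for two processes and GR(1) specifications. This holds for every constant $\varepsilon$, and for every computable budget that is sublinear in the number of bits observed per round. We then classify all $\omega$-regular winning conditions: an algorithm exists exactly for intersections of a safety and a reachability property, and it works for every information pattern and every $\varepsilon>0$. We also give an algorithm for assume-guarantee synthesis when the processes together observe the state and the joint objective consists of an invariant and local properties.

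## 1 Introduction

Processes of a concurrent program have local variables, so synthesis for such programs must respect partial information. Bloem, Chatterjee, Jacobs and Könighofer [3] brought partial information to assume-guarantee synthesis (AGS) [8]. They observed that the problem is undecidable, gave a semi-decision procedure based on bounded synthesis [11], and asked for decidable cases.

Their paper also suggests a different way out. Their algorithm can add shared variables, and it can minimize costs such as the number of updates. Sharing every observation makes synthesis decidable, but defeats the purpose of local variables. One would like a synthesizer that always terminates and shares little. We call this *synthesis with slack $\varepsilon$*. The algorithm must either report correctly that there is no finite-state solution, or return a finite-state solution that uses at most $\varepsilon$ additional bits of communication per round.

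The classical undecidability proofs [19, 20, 22] do not exclude such an algorithm. They depend on keeping a few events, such as a start signal, secret from one process, and a few bits reveal these events. So the question is whether undecidability is an artifact of forbidding the last few bits. We answer it for every $\omega$-regular winning condition.

**A gap theorem.** From a Turing machine we construct a GR(1) specification for two processes. If the machine halts, there is a finite-state solution without communication. Otherwise every finite-state solution must communicate at a rate proportional to the number $v$ of bits observed per round, with a factor that depends on the machine. Hence no algorithm achieves a computable slack $o(v)$, while slack $v$ is achieved by sharing everything. The proof uses the undecidability theorem behind the refutation of the Aldous–Lyons conjecture [5, 6].

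**A dichotomy.** For a fixed $\omega$-regular winning condition, synthesis with slack is decidable if and only if the condition is an intersection of a safety and a reachability property. The positive direction holds for any number of processes and any information pattern. Its main step shows that a little communication shortens any solution to one that reaches its goal within a computable time.

**An algorithm for AGS.** Suppose the observations together determine the state, and the joint objective consists of an invariant and a Boolean combination of local properties. Then AGS with any positive slack is decidable.

All results use the synchronous game semantics in which [3] analyzes complexity. The lower bounds concern finite-state solutions, as do the refinements of [3]. Rates are averages over prefixes, so messages may come in bursts. We make no claim of practical efficiency.

## 2 Motivating Example

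This section explains informally why liveness can resist extra bandwidth.

**Two replicas.** Process $P_1$ reads a stream $x$ of data words and $P_2$ reads a stream $z$. Neither sees the other. They write streams $x'$ and $z'$ of the same width, subject to
$$\mathsf{GF}(x\neq z)\leftrightarrow\mathsf{GF}(x'\neq z').$$
Both can cut their input into blocks and apply the same bijection to each block. They cannot discard much, because the discarded part may contain the only difference. Ruling this out would cost about as many bits as that part contains.

**Marks.** Now let $P_2$ also read a stream of marks and write a stream of marks. We require the same equivalence for differences at marked positions. Since $P_1$ does not know the marks, it can no longer mix data from different positions. The processes can still permute the positions of a block, with $P_2$ moving the marks along.

**Why slack does not help.** With several output streams we obtain several permutations of a block, and marks can express local rules about them. The specification then asks for a finite set with permutations that obey the rules. The size of the set is the block length, which the specification does not bound. A thin channel lets the processes break the rules only at a small fraction of the positions. By [5, 6], exact solvability of such rules cannot be distinguished algorithmically from the absence of approximate solutions.

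## 3 Definitions

**Arenas.** An *arena* for processes $P_1,\dots,P_n$ has a finite set $Q$ of states, an initial state, finite nonempty action sets $\mathit{Act}_i$, and observation functions $o_i:Q\to O_i$. Each state and tuple of actions has a nonempty set of successors. In a *round*, the processes choose actions, the environment chooses a successor $q$, and $P_i$ sees $o_i(q)$. A scheduler can be modeled by letting the state determine whose action takes effect.

A *play* is an infinite sequence of rounds and a *history* is a finite one. The *view* of $P_i$ is the sequence of its observations. An arena is *jointly observable* if $(o_1(q),\dots,o_n(q))$ determines $q$. Its *width* is $v=\sum_i\lceil\log_2|O_i|\rceil$.

**Protocols.** At the end of each round, every process may broadcast a binary word. The *transcript* lists these words by round and sender. A *protocol* gives the actions and messages of each process as functions of its view and the transcript so far. A protocol

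- is *finite-state* if each process is a finite transducer, which distinguishes only finitely many messages;
- is *silent* if it neither sends nor reads messages;
- has *rate $\varepsilon$* if in every play, for every $t$, at most $\varepsilon t$ bits are sent in the first $t$ rounds.

**Objectives.** An *objective* is an $\omega$-regular set of plays. A protocol *wins* if all its plays belong to the objective. *Safety* properties are the topologically closed sets and *reachability* properties are the open sets. A *GR(1)* objective has the form $\bigwedge_j\mathsf{GF}a_j\to\bigwedge_j\mathsf{GF}g_j$ for sets of states $a_j,g_j$. A property is *local* if, for some $i$, it is an $\omega$-regular condition on the actions and observations of $P_i$. A *winning condition* is an $\omega$-regular language $W$ over a set of colors. It defines an objective in every arena with colored states.

**Synthesis with slack.** Given an arena, an objective and a rational $\varepsilon>0$, the task is to do one of the following:

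1. output a finite-state winning protocol of rate $\varepsilon$, or
2. report, correctly, that no silent finite-state protocol wins.

At least one answer is always valid. We call the problem *decidable* on a class of instances if some algorithm always halts with a valid answer.

**Assume-guarantee synthesis.** An AGS instance has objectives $\Psi_0,\Psi_1,\dots,\Psi_n$. A protocol wins if its plays satisfy $\Psi_0$ and, for each $i\ge1$, $\Psi_i$ holds whenever $P_i$ follows the protocol, whatever the others do or send. The rate is measured on plays where everyone follows the protocol. The conditions of [3, 8] correspond to
$$\Psi_0=(\mathsf{fair}\to\Phi_1\wedge\Phi_2),\qquad \Psi_i=(\mathsf{fair}\wedge\Phi_{3-i}\to\Phi_i).$$
For $\Phi_1=\Phi_2$ only $\Psi_0$ matters, so lower bounds for a single objective also apply to AGS.

## 4 Decidability of Synthesis with Slack

### 4.1 Results

Table 1 gives an overview. Without slack, the problem on arbitrary arenas is undecidable already for safety and for reachability [19, 20, 22].

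| Objective | Jointly observable arenas | Arbitrary arenas |
|---|---|---|
| safety $\wedge$ reachability | decidable | decidable |
| invariant $\wedge$ Boolean combination of local properties | decidable, also for AGS | undecidable |
| safety $\vee$ reachability | undecidable | undecidable |
| GR(1), LTL | undecidable | undecidable |

*Table 1. Finite-state synthesis with slack $\varepsilon>0$.*

**Theorem 1 (gap).** *From a Turing machine $M$ one can compute a rational $c>0$, an integer $k_0$, and for each $k\ge k_0$ a jointly observable two-process arena of width between $k$ and $k/c$ with a GR(1) objective, such that:*

*(i) if $M$ halts, a silent finite-state protocol wins;*

*(ii) if $M$ does not halt, no finite-state protocol of rate $ck$ wins.*

*The same holds with an LTL objective that is a union of a safety and a reachability property.*

**Corollary 2.** *Let $g$ be a computable positive rational function with $g(v)=o(v)$, for example a constant. Synthesis with slack $g(v)$ is undecidable for both classes of instances in Theorem 1.*

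*Proof.* Search for $k\ge k_0$ whose arena satisfies $g(v)\le ck$. Any valid answer on that instance tells whether $M$ halts. ∎

In contrast, slack $v$ lets all processes broadcast their observations and act as one player. Such games are decidable, with finite-state strategies, for every $\omega$-regular objective [13, 21].

**Theorem 3 (dichotomy).** *Let $W$ be an $\omega$-regular winning condition.*

*(i) If $W$ is an intersection of a safety and a reachability property, synthesis with slack is decidable for $W$, with the arena, the number of processes and $\varepsilon>0$ given as input.*

*(ii) Otherwise it is undecidable for $W$, already for two processes and any fixed $\varepsilon>0$.*

**Theorem 4 (AGS).** *AGS with slack is decidable on jointly observable arenas if $\Psi_0=\mathsf G I\wedge\Theta$, where $I$ is a set of states and $\Theta$ is a Boolean combination of local properties. The objectives $\Psi_1,\dots,\Psi_n$ may be arbitrary $\omega$-regular sets.*

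In Theorems 3(i) and 4, a negative answer of the algorithm also excludes silent protocols with infinite memory. We prove the lower bounds in this section and give the algorithms in Section 5.

### 4.2 Subgroup Tests and Permutations

A *test* consists of a finite set $S$ of generators, a finite subset $K$ of the free group on $S$, and a family $\mathcal D\subseteq2^K$. A *finite action* assigns to each generator a permutation of one finite nonempty set. A point $p$ of that set *passes* if $\{w\in K: w\cdot p=p\}\in\mathcal D$.

**Theorem 5** (Bowen, Chapman, Lubotzky, Vidick [5, Theorems 7.3 and 7.4]; Bowen, Chapman, Vidick [6]). *From a Turing machine $M$ one can compute a test and a rational $\gamma\in(0,1]$ with the following properties. If $M$ halts, all points of some finite action pass. Otherwise, in every finite action at least a fraction $\gamma$ of the points fail.*

The tests in [5] are distributions over finitely many conditions of this kind. Our formulation takes the conjunction of those with positive probability. After trivial modifications we may assume $K\ne\emptyset$, $1\notin K$ and $\mathcal D\ne\emptyset$. In particular, a test with empty $\mathcal D$ can be replaced by $K=\{s,s^2\}$, $\mathcal D=\{\{s\}\}$, which no point passes.

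The next lemma will extract permutations from a protocol. The *distance* between sets $A,B\subseteq[N]$ is $|A\triangle B|$.

**Lemma 6.** *There is an absolute integer constant $C\ge1$ with the following property. Let $R$ be a nonempty set of pairs of subsets of $[N]$ such that*

*(a) for any at most six pairs $(A_i,B_i)\in R$, the sizes of $\bigcup_iA_i$ and $\bigcup_iB_i$ differ by at most $\delta N$;*

*(b) the expected distance from a uniformly random subset of $[N]$ to the domain of $R$ is at most $\delta N$.*

*Then some permutation $\pi$ of $[N]$ satisfies $|\pi(A)\triangle B|\le C\delta N$ for all $(A,B)\in R$.*

*Proof.* Write $\approx$ for equality of numbers, or of sets, up to $O(\delta N)$, with absolute constants. A Boolean function that vanishes at zero is an integer combination of disjunctions of its variables. Applying this to parity and using (a), we get
$$|A_1\triangle\cdots\triangle A_j|\approx|B_1\triangle\cdots\triangle B_j|\qquad(j\le6).\tag{1}$$

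*An almost linear map.* Let $F\subseteq[N]$. By (b), there is a set $G$ such that the distances of $G$ and $F\triangle G$ to the domain sum to at most $2\delta N$. So we can choose two pairs in $R$ with $F\approx A_1\triangle A_2$. Put $\varphi(F)=B_1\triangle B_2$. Using (1) with $j=2,3,6$, we obtain for all $F,G$ and all $(A,B)\in R$
$$|\varphi(F)|\approx|F|,\qquad\varphi(A)\approx B,\qquad\varphi(F\triangle G)\approx\varphi(F)\triangle\varphi(G).$$

*A linear map.* Every $f:\mathbb F_2^N\to\mathbb F_2$ differs from some linear function on at most a fraction $\Pr_{F,G}[f(F+G)\ne f(F)+f(G)]$ of its arguments [1]. Apply this to each coordinate of $\varphi$. We obtain a linear map $\psi$ with $\mathbb E_F|\varphi(F)\triangle\psi(F)|=O(\delta N)$. For fixed $F$, average the relation $\varphi(F)\approx\varphi(F\triangle G)\triangle\varphi(G)$ over $G$. This gives $\varphi(F)\approx\psi(F)$ for every $F$. In particular $|\psi(F)|\approx|F|$.

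*A permutation.* Coordinate $p$ of $\psi(F)$ is the parity of $|F\cap D_p|$ for some set $D_p$. Let $n_0$ count the empty sets $D_p$, and let $n_2$ count those with at least two elements. Taking $F=[N]$ shows $n_0\approx0$.

Now let $F$ contain each element independently with probability $1/4$. Coordinate $p$ is then $1$ with probability $(1-2^{-|D_p|})/2$. So
$$N/4\approx\mathbb E|\psi(F)|\ge(N-n_0)/4+n_2/8,$$
and $n_2\approx0$.

Let $Z$ be the set of those $i$ for which $D_p=\{i\}$ for some $p$. The set $\psi([N]\setminus Z)$ has at most $n_2$ elements, so $|Z|\approx N$. For $i\in Z$ choose $\pi(i)$ with $D_{\pi(i)}=\{i\}$, and extend $\pi$ to a permutation. Then $\pi(F)$ and $\psi(F)$ agree on $\pi(Z)$. Hence $\pi(A)\approx\psi(A)\approx\varphi(A)\approx B$. ∎

### 4.3 The Construction

Fix the test and the gap $\gamma$ for $M$. Let $r$ be the maximal length of a word in $K$, and let $V$ be the set of reduced words of length at most $r$. With $C'=C(C+1)$, put
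$$a=\Big\lceil\frac{12|K|}\gamma\Big\rceil,\quad h=a+2|K|,\quad\delta=\frac\gamma{2|K|(r+2)hC'},\quad b=\Big\lceil\frac{6a+14}\delta\Big\rceil,\quad k_0=\Big\lceil\frac{16}{\delta^2}\Big\rceil.$$

**Arena.** Let $\Sigma=\{0,1\}^b$ and $k\ge k_0$. Each round carries $k$ *positions*. The *layers* are $\mathrm{in}$, $\mathrm{out}$ and the generators $s\in S$. All layers other than $\mathrm{in}$ are *output layers*. At each position:

- $P_1$ receives a letter $x^{\rm in}\in\Sigma$ and outputs a letter $x^\ell\in\Sigma$ for each output layer $\ell$.
- $P_2$ receives $z^{\rm in}\in\Sigma$ and $y\in\{0,1\}^a$, and outputs a letter $z^\ell\in\Sigma$ for each output layer $\ell$.
- $P_2$ also outputs *tags* $\tau^w\in\{0,1\}^h$ for $w\in V$. Its action set allows only tags with $\{w\in K:\tau^w=\tau^1\}\in\mathcal D$.

A state records the inputs and outputs of the last round. Each process observes only its own, so the arena is jointly observable.

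**Probes and links.** A *probe* is a pair $(\ell,\beta)$, where $\ell$ is a layer and $\beta$ is either $\mathit{true}$, a bit of $y$, or a bit of a tag. The probe *selects* the positions at which $\beta$ holds. It *fires* in a round if $x^\ell\ne z^\ell$ at a selected position of that round. The *links* are the following pairs of probes:

- **(L1)** $(\mathrm{in},\mathit{true})$ and $(\ell,\mathit{true})$, for each output layer $\ell$;
- **(L2)** $(\mathrm{in},y[j])$ and $(\mathrm{out},\tau^1[j])$, for $j\le a$;
- **(L3)** $(\mathrm{out},\tau^w[j])$ and $(s,\tau^{ws}[j])$, for $s\in S$, $w,ws\in V$ and $j\le h$.

**The LTL objective.** Give the environment a flag $\mathit{stop}$ that both processes see. Once raised, it stays raised and all inputs are zero. Give $P_1$ an output bit $\mathit{done}$, and let $\mathit{end}=\mathit{stop}\wedge\mathit{done}$. The objective is
$$\Psi_{\rm LTL}=\mathsf G\neg\mathit{stop}\ \vee\ \Big(\mathsf F\,\mathit{end}\wedge\bigwedge_{\text{links }(\alpha,\alpha')}\big((\neg\mathit{end}\ \mathsf U\ \alpha)\leftrightarrow(\neg\mathit{end}\ \mathsf U\ \alpha')\big)\Big).$$
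The first disjunct is a safety property. The second is a reachability property, since it is settled at the first $\mathit{end}$.

**The GR(1) objective.** This variant has neither $\mathit{stop}$ nor $\mathit{done}$. List the links in both directions as $(\alpha_j,\alpha'_j)$, $j\le J$. Let $\Gamma$ be a set of size $2^{k+1}|\mathit{Act}_1||\mathit{Act}_2|$. In each round, $P_1$ also receives $u_1,\dots,u_J\in\Gamma$ and $P_2$ receives $u_1',\dots,u_J'\in\Gamma$. Let $e_j$ denote $u_j\ne u_j'$. The objective is
$$\Psi_{\rm GR}=\bigwedge_j\mathsf{GF}(\alpha_j\vee e_j)\ \to\ \bigwedge_j\mathsf{GF}(\alpha'_j\vee e_j).$$

In both variants, the width is at least $k$ and at most $k$ times a number computable from $M$. Choose $c\le\delta^2/8$ so that the width is at most $k/c$.

**Lemma 7.** *If $M$ halts, a silent finite-state protocol wins in both variants.*

*Proof.* Take an action on a finite set $X$ in which all points pass. By taking disjoint copies, assume that $k$ divides $|X|$. For each $w\in K$, color $X$ with two bits so that $p$ and $w\cdot p$ have different colors whenever they are distinct. This is possible because cycles are 3-colorable.

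Cut the positions into consecutive blocks, each identified with $X$. Let $x,z,y$ be the inputs of the previous block, taken to be zero during the first block. Let $\eta(p)$ be $y(p)$ followed by the $|K|$ colors of $p$. At position $p$ the processes output
$$x^{\rm out}=x(p),\quad z^{\rm out}=z(p),\quad x^s=x(s\cdot p),\quad z^s=z(s\cdot p),\quad\tau^w=\eta(w\cdot p).$$
For $w\in K$ we have $\tau^w(p)=\tau^1(p)$ exactly when $w\cdot p=p$. So the tags are allowed.

Since $\tau^{ws}(p)=\tau^w(s\cdot p)$, the two probes of an (L3) link fire in the same blocks. For (L1) and (L2), the first probe fires in a block exactly when the second fires in the next block. This proves $\Psi_{\rm GR}$. For $\Psi_{\rm LTL}$, let $P_1$ first output $\mathit{done}$ at the end of the block after the one in which $\mathit{stop}$ is raised. ∎

### 4.4 From a Protocol to a Finite Action

Fix a finite-state winning protocol of rate $ck$ for either variant. A *configuration* is a pair of transducer states between rounds. A *run* is a finite sequence of rounds from a configuration, and is determined by its inputs. Its *code* consists of its transcript and its final configuration. We use two facts.

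*Few codes.* Consider runs of $t$ rounds from a fixed reachable configuration, and let $N=kt$. A transcript has at most $ckt+O(1)$ bits and can be written with $2t$ separators. So for large $t$ the number of codes is at most
$$4^{(ck+2)t+O(1)}\le2^{\delta^2N/2+O(1)}\le2^{\delta^2N}.\tag{2}$$

*Cut and paste.* Suppose two runs from the same configuration have the same code and do not raise $\mathit{stop}$. Give $P_1$ its inputs from the first run and $P_2$ its inputs from the second. By induction on rounds, each process behaves as in the run from which its inputs were taken. So the new run has the same code.

A run is *plain* if it does not raise $\mathit{stop}$ and all $u_j,u_j'$ equal a fixed letter $0$. A plain run is *diagonal* if $x^{\rm in}=z^{\rm in}$ throughout.

**Lemma 8.** *There is a reachable configuration $\xi$ such that:*

*(a) no probe fires in a diagonal run from $\xi$;*

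*(b) if a plain run from $\xi$ ends in the same configuration as some diagonal run from $\xi$, then for each link either both probes fire during the plain run or neither does.*

*Proof.* For $\Psi_{\rm LTL}$, let $\xi$ be the initial configuration. Continue a diagonal run by raising $\mathit{stop}$. The play reaches $\mathit{end}$. The probe $(\mathrm{in},\mathit{true})$ never fires, so by (L1) no probe fires up to that point. This gives (a). The same continuation can follow any plain run with the same final configuration, which gives (b).

For $\Psi_{\rm GR}$, call a run *quiet* if $x^{\rm in}=z^{\rm in}$ and $u_j=u_j'$ for all $j$ throughout. Choose $\xi$ in a bottom strongly connected component of the graph of configurations reachable by quiet runs. Every quiet run from $\xi$ then extends to a quiet loop at $\xi$.

Fix $j$. Consider the $|\Gamma|^t$ quiet runs from $\xi$ in which $u_j=u_j'$ is arbitrary and all other inputs are zero. By (2) and the size of $\Gamma$, for large $t$ two of them have the same code and the same outputs. Cut and paste them, and return quietly to $\xi$. In the resulting loop $\lambda_j$, the event $e_j$ occurs, no other $e_i$ occurs, and the probes fire exactly as in a quiet loop at $\xi$.

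Suppose a probe fires in a quiet run from $\xi$. Then $(\ell,\mathit{true})$ fires for some output layer $\ell$. Let $j$ be the index with $\alpha_j=(\ell,\mathit{true})$ and $\alpha_j'=(\mathrm{in},\mathit{true})$. Close the run to a quiet loop, append all $\lambda_i$ with $i\ne j$, and repeat forever. All assumptions of $\Psi_{\rm GR}$ hold and guarantee $j$ fails, a contradiction. This proves (a). It also shows that no probe fires in any $\lambda_i$.

Finally, suppose a run as in (b) fires $\alpha_j$ but not $\alpha_j'$. Return quietly to $\xi$. The return path is a suffix of a quiet run from $\xi$, so no probe fires in it. Appending the $\lambda_i$ with $i\ne j$ and repeating gives the same contradiction. ∎

**Lemma 9.** *There is a finite action in which less than a fraction $\gamma$ of the points fail.*

*Proof.* Let $t$ be large and $N=kt$. Write $\langle x,y\rangle$ for the diagonal run from $\xi$ with inputs $x\in\Sigma^N$ and $y\in(\{0,1\}^a)^N$.

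Fix a word $x$ whose plain Kolmogorov complexity given $N$ is at least $bN$. Such a word exists by counting [15]. By (2), there is a code $m$ such that
$$Y=\{y:\langle x,y\rangle\text{ has code }m\}$$
has density at least $2^{-\delta^2N}$. In runs with code $m$, the outputs of $P_1$ depend only on its input $\tilde x$. We write $\tilde x^\ell$ for its word on layer $\ell$, so that $\tilde x^{\rm in}=\tilde x$.

*Step 1: linked sets carry the same data.* Let $y\in Y$. Consider a link between layers $\ell$ and $\ell'$ whose probes select the sets $A$ and $B$ in $\langle x,y\rangle$. We claim that if $\langle\tilde x,y\rangle$ also has code $m$, then
$$\tilde x^\ell|_A=x^\ell|_A\iff\tilde x^{\ell'}|_B=x^{\ell'}|_B.\tag{3}$$
By Lemma 8(a), $P_2$ has the word $x^\ell$ on every layer $\ell$ in $\langle x,y\rangle$. Give $P_1$ the input $\tilde x$ and $P_2$ the inputs $x,y$. By cut and paste, each side of (3) says that the corresponding probe does not fire in this run. Lemma 8(b) gives (3).

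*Step 2: sizes of unions.* Let $R_{\ell,\ell'}$ consist of all such pairs $(A,B)$, over all $y\in Y$ and all links between $\ell$ and $\ell'$. Take at most six pairs $(A_i,B_i)$ in $R_{\ell,\ell'}$, arising from inputs $y_i$. We can compute $x$ from the following data:

- $m$ and all $y_i,A_i,B_i$, which take at most $(6a+13)N$ bits;
- $x^{\ell'}$ on $\bigcup_iB_i$;
- $x^\ell$ outside $\bigcup_iA_i$.

Indeed, for each $i$, search for $\tilde x$ such that $\langle\tilde x,y_i\rangle$ has code $m$ and $\tilde x^{\ell'}$ agrees with $x^{\ell'}$ on $B_i$. The search succeeds because $x$ qualifies. By (3), its result gives $x^\ell$ on $A_i$. We now know all of $x^\ell$. If $\ell\ne\mathrm{in}$, one more search recovers $x$, by (3) for (L1).

Since $x$ is incompressible, for large $N$ we have
$$bN\le(6a+14)N+b\Big|\bigcup_iB_i\Big|+b\Big(N-\Big|\bigcup_iA_i\Big|\Big).$$
Hence $|\bigcup_iA_i|\le|\bigcup_iB_i|+\delta N$. The argument is symmetric in $\ell$ and $\ell'$, so $R_{\ell,\ell'}$ satisfies condition (a) of Lemma 6.

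*Step 3: permutations.* The sets selected by $y[1]$, for $y\in Y$, form a family $\mathcal E$ of density at least $2^{-\delta^2N}$. Let $f$ be the distance from a uniformly random set to $\mathcal E$. Changing one element changes $f$ by at most one, so the bounded differences inequality [17] gives
$$2^{-\delta^2N}\le\Pr[f=0]\le\exp\big(-2(\mathbb Ef)^2/N\big).$$
Thus $\mathbb Ef\le\delta N$. By (L2), the domain of $R_{\rm in,out}$ contains $\mathcal E$. Lemma 6 gives a permutation $\pi$ for this relation, with error $C\delta N$.

By (L3) with $w=1$, the domain of $R_{{\rm out},s}$ contains a set within distance $C\delta N$ of $\pi(A)$ for each $A\in\mathcal E$. So Lemma 6 applies to this relation with $(C+1)\delta$ in place of $\delta$. It gives a permutation $\pi_s$ with error $C'\delta N$. Define an action on $[N]$ by $s\cdot p=\pi_s^{-1}(p)$. The action and $\pi$ are the same for all $y\in Y$.

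*Step 4: choosing $y$.* Call $p$ a *collision* for $w\in K$ if $w\cdot p\ne p$ and $y(\pi^{-1}(p))=y(\pi^{-1}(w\cdot p))$. Let $P$ be a set of points moved by $w$. The edges $\{p,w\cdot p\}$ with $p\in P$ contain a forest with at least $|P|/2$ edges. So for uniform $y$, all points of $P$ are collisions with probability at most $2^{-a|P|/2}$.

The probability that some $w\in K$ has at least $\gamma N/(2|K|)$ collisions is therefore at most
$$|K|\,2^N\,2^{-a\gamma N/(4|K|)}\le|K|\,2^{-2N}<2^{-\delta^2N}.$$
Hence some $y\in Y$ has fewer than $\gamma N/2$ collisions in total. Fix this $y$.

*Step 5: most points pass.* In the run $\langle x,y\rangle$, consider the statements

- (A) the first $a$ bits of $\tau^1(p)$ equal $y(\pi^{-1}(p))$;
- (B) $\tau^{ws}(p)=\tau^w(s\cdot p)$, for given $s\in S$ and $w,ws\in V$.

By Step 3, each of them fails for at most $hC'\delta N$ positions $p$. Substituting $ws^{-1}$ for $w$ and $s^{-1}\cdot p$ for $p$ gives (B) for inverse generators. By induction on the length of $w\in V$, we get $\tau^w(p)=\tau^1(w\cdot p)$ for all but $rhC'\delta N$ positions.

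So, apart from at most $|K|(r+2)hC'\delta N=\gamma N/2$ positions $p$, the following holds for all $w\in K$: we have $\tau^w(p)=\tau^1(w\cdot p)$, and (A) holds at both $p$ and $w\cdot p$. If such a $p$ is not a collision for any $w\in K$, then
$$\{w\in K:w\cdot p=p\}=\{w\in K:\tau^w(p)=\tau^1(p)\}\in\mathcal D.$$
Thus fewer than $\gamma N$ points fail. ∎

*Proof of Theorem 1.* Item (i) is Lemma 7. Item (ii) follows from Lemma 9 and Theorem 5. ∎

The check that $\Psi_{\rm LTL}$ makes at $\mathit{end}$ can be delegated to an unobserved finite monitor in the arena. The objective then becomes an invariant together with the local property $\mathsf F\mathit{stop}\to\mathsf F\mathit{end}$. This gives the undecidable entry in the second row of Table 1.

### 4.5 Arbitrary Winning Conditions

The next lemma is a standard analysis of loops, in the style of Wagner [23].

**Lemma 10.** *Let $W$ be given by a deterministic parity automaton. One of the following holds.*

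*(a) There are computable sets of states $\mathit{Bad}$ and $\mathit{Goal}$, with $\mathit{Goal}$ closed under successors, such that $W$ consists of the words whose run avoids $\mathit{Bad}$ and reaches $\mathit{Goal}$.*

*(b) There are words $f_0,f_1,f_2$ and nonempty words $g_0,g_1,g_2$ such that, for all $i,j\ge0$,*
$$f_0g_0^\omega\in W,\qquad f_0g_0^if_1g_1^\omega\notin W,\qquad f_0g_0^if_1g_1^jf_2g_2^\omega\in W.$$

*Case (a) holds if and only if $W$ is an intersection of a safety and a reachability property.*

*Proof.* Let $\mathit{Bad}$ be the set of states from which no word is accepted. Let $\mathit{Goal}$ be the set of states from which no rejecting cycle outside $\mathit{Bad}$ is reachable. A run that avoids $\mathit{Bad}$ and reaches $\mathit{Goal}$ is accepting. If every reachable accepting cycle lies in $\mathit{Goal}$, the converse holds too, and we have (a). Otherwise a reachable accepting cycle leads to a rejecting cycle, which leads to an accepting cycle. This gives (b).

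In case (a), $W$ is an intersection as claimed. Conversely, suppose that (b) holds and $W$ is the intersection of a closed and an open set. For large $i$, the word $f_0g_0^if_1g_1^\omega$ lies in the open set, being close to $f_0g_0^\omega$. It lies in the closed set as a limit of words in $W$. So it lies in $W$, a contradiction. ∎

*Proof of Theorem 3(ii).* Case (b) holds. Take the arena for $\Psi_{\rm LTL}$, with $ck\ge\varepsilon$. Add an unobserved finite component that produces the colors, one per round, as follows. It emits $f_0$ and repeats $g_0$. Once $\mathit{stop}$ is raised, it finishes the current word, emits $f_1$ and repeats $g_1$. If, at the end of a copy of $g_1$, the second disjunct of $\Psi_{\rm LTL}$ has been fulfilled, it emits $f_2g_2^\omega$.

The color sequence is in $W$ exactly when the play satisfies $\Psi_{\rm LTL}$. So the same protocols win, and Theorem 1 applies. ∎

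## 5 Algorithms for Synthesis with Slack

A *plan of length $H$* gives each process a map from views of length less than $H$ to actions. After part of a plan or of a silent protocol has been executed, the *residual plan* describes how it continues. Each process knows its own part of the residual plan. Let $\mathrm{size}(H)$ be a computable number of bits that suffices for all processes to write down their parts of a plan of length $H$.

### 5.1 Safety and Reachability

We prove Theorem 3(i). Take the product of the arena with the automaton of Lemma 10(a). The objective is now to avoid a set $\mathit{Bad}$ and to reach a successor-closed set $\mathit{Goal}$.

Next apply the subset construction [21] for the tuple of all observations. A new state is the set of states consistent with all actions and observations so far. It is bad if it meets $\mathit{Bad}$, and it is a goal if it is contained in $\mathit{Goal}$. The same protocols win as before; for reachability this follows from König's lemma. So we may assume that, under a given protocol, the views of all processes together determine the current state.

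Let $\mathcal U_H$ be the family of sets $U\subseteq Q$ such that one plan of length $H$ avoids $\mathit{Bad}$ from all states in $U$. These families are computable, closed under subsets, and decreasing in $H$. Put $L(H)=\lceil\mathrm{size}(H)/\varepsilon\rceil+1$. By iterating $H\mapsto H+L(H)$ at most $2^{|Q|}$ times, we find $H$ with $\mathcal U_H=\mathcal U_{H+L(H)}$. Fix this $H$, and write $L=L(H)$ and $\mathcal U=\mathcal U_H$.

**Lemma 11.** *For each $U\in\mathcal U$ one can compute a finite-state protocol of rate $\varepsilon$ that avoids $\mathit{Bad}$ forever from all states in $U$.*

*Proof.* Take a plan of length $H+L$ for $U$. Run it for $L$ rounds and broadcast the residual plan. The states consistent with this broadcast form a set $U'$ that every process can compute. The residual plan shows that $U'\in\mathcal U_H=\mathcal U$. Repeat with $U'$. ∎

An *opening* is a protocol of rate $\varepsilon$ for finitely many rounds that avoids $\mathit{Bad}$ and has the following property. For each complete transcript, the set of possible final states belongs to $\mathcal U$ and is contained in $\mathit{Goal}$.

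The time that a silent protocol needs to reach $\mathit{Goal}$ has no computable bound. The next lemma shows that communication allows the processes to skip almost all of it.

**Lemma 12.** *One can compute $L^*$ such that, if any silent protocol wins, there is an opening of length $L^*$.*

*Proof.* Let $\sigma$ be a silent winning protocol. By König's lemma, there is $T$ such that all $\sigma$-histories of length at least $T$ end in $\mathit{Goal}$. Put $m=2^{|Q|}$.

*Inseparable sets.* A *$d$-bit labeling at time $t$* gives each process a map from its views of length $t$ to $\{0,1\}^d$. The *class* of a tuple of labels is the set of last states of the $\sigma$-histories of length $t$ with these labels. A nonempty set $U$ is *$(d,t)$-inseparable* if every $d$-bit labeling at time $t$ has a class containing $U$. This property is preserved when $d$ decreases.

There is an $md$-bit labeling at time $t$ all of whose nonempty classes are $(d,t)$-inseparable. To construct it, choose a witnessing labeling for each nonempty set that is not inseparable, and concatenate these labelings. Every class of the result lies within a class of each witness, so it is none of those sets.

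*Schedule.* Put $d_1=1$. For $j=1,\dots,m$ let
$$L_j=\Big\lceil\frac{nmd_j}\varepsilon\Big\rceil,\qquad L_j'=\Big\lceil\frac v\varepsilon\Big(L_j+\sum_{i<j}(L_i+L_i')\Big)\Big\rceil+1,\qquad d_{j+1}=d_j+\mathrm{size}(L_j').$$
Let $L^*=\sum_j(L_j+L_j')+L$. This number does not depend on $\sigma$.

*The opening.* The processes maintain a public *virtual time* $t$ and private *virtual views*. Between stages, the virtual views are the views of a $\sigma$-history of length $t$ that ends in the true current state. Initially $t=0$. To *follow $\sigma$* means to act as $\sigma$ does on the virtual views, extending them by the true observations. Stage $j$ has two parts.

1. Follow $\sigma$ for $L_j$ rounds, reaching a virtual time $t_j$. Broadcast the labels of the virtual views under the labeling constructed above for $(d_j,t_j)$. Their class $U_j$ is public, contains the true state, and is $(d_j,t_j)$-inseparable.

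2. Look for the largest $t'\in[t_j,T]$ such that $U_j$ is $(d_{j+1},t')$-inseparable. If there is none, follow $\sigma$ for $L_j'$ rounds.

   Otherwise, label the views at time $t'$ by their parts of the residual plan of length $L_j'$. Some class contains $U_j$. So there is one plan $\Pi$ and, for each $q\in U_j$, a $\sigma$-history $h_q$ of length $t'$ that ends in $q$ and has residual plan $\Pi$. Execute $\Pi$. Then broadcast the true views up to the end of part 1. They reveal the state $q$ in which $\Pi$ was started. The history $h_q$, extended by the last $L_j'$ true rounds, is a $\sigma$-history. Each process adopts its view of this history, and the virtual time becomes $t'+L_j'$.

After stage $m$, follow $\sigma$ for $L$ rounds and broadcast the residual plan of length $H$.

*Correctness.* Each broadcast is paid for by the rounds of the part that it ends, so the rate is $\varepsilon$. Every true state is the last state of a $\sigma$-history, so $\mathit{Bad}$ is avoided.

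We claim that $t_m>T$ in every play. Otherwise all $t_j$ are at most $T$, since virtual time increases. There are only $m-1$ nonempty subsets of $Q$, so $U_i=U_j$ for some $i<j$. Since $d_j\ge d_{i+1}$, this set is $(d_{i+1},t_j)$-inseparable. So stage $i$ jumped to a time $t'\ge t_j$. But all later virtual times exceed $t'$, a contradiction.

Hence every final state is in $\mathit{Goal}$. The plan broadcast at the end avoids $\mathit{Bad}$ from every final state consistent with the transcript. So these states form a set in $\mathcal U$. ∎

*Proof of Theorem 3(i).* There are finitely many protocols of rate $\varepsilon$ for $L^*$ rounds. Search them for an opening. If there is none, no silent protocol wins, by Lemma 12. Otherwise output the opening, followed by the protocol of Lemma 11 for the resulting set of states. ∎

### 5.2 Assume-Guarantee Synthesis

Here a process must also protect itself against false messages.

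*Proof of Theorem 4.* A *local trace* of $P_i$ is an infinite sequence of its actions and observations. Let $\Lambda_i$ be the set of local traces all of whose plays satisfy $\Psi_i$. This set is effectively $\omega$-regular, by projection and complementation. Process $P_i$ meets its unilateral requirement exactly when all local traces it can produce lie in $\Lambda_i$.

Let $P_i$ run deterministic parity automata for $\Lambda_i$ and for its local properties in $\Theta$. In the *solo game* of $P_i$, it chooses actions, an opponent chooses arbitrary observations, and $P_i$ must achieve $\Lambda_i$. Compute the winning region $\mathit{Win}_i$ of this game, as a set of states of the automaton for $\Lambda_i$, together with a finite-state winning strategy [7].

*Reports.* The *report* of $P_i$ on a block of rounds consists of its last observation, the last states of its automata, and the sets of states these automata visited in the block. All reports together take a number $\rho$ of bits that does not depend on the block length. We use blocks of length $L=\lceil\rho/\varepsilon\rceil+1$.

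*A coordinator game.* A position consists of an arena state and the states of all automata. The coordinator chooses a plan of length $L$ such that, from this position,

- the arena stays in $I$, and
- for each $i$, the automaton for $\Lambda_i$ stays in $\mathit{Win}_i$ under every sequence of observations of $P_i$.

The opponent chooses a tuple of reports produced by some execution of the plan. By joint observability, this tuple determines the next position. The coordinator wins if it can always move and the reported sets show that $\Theta\wedge\bigwedge_i\Lambda_i$ holds. This is a finite Muller game with perfect information. We can solve it and compute a finite-state winning strategy if one exists [7].

*A silent solution makes the coordinator win.* Let $\sigma$ be a silent AGS solution. Each of its components wins the corresponding solo game. The coordinator maintains a $\sigma$-history with the reports chosen so far, and plays the residual plan after that history. This plan satisfies both conditions. When the opponent chooses reports, the coordinator extends the history by an execution that produces them. The limit is a $\sigma$-play, so it satisfies $\Theta$ and all $\Lambda_i$. Hence, if the coordinator loses, we may report that no silent solution exists.

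*A winning coordinator gives a protocol.* Each process simulates the coordinator's strategy, executes its part of the plan, and broadcasts its report after each block. If the received reports, together with its own, are not a legal move of the opponent, it switches permanently to its solo strategy.

If everyone follows this protocol, no process switches, the rate is $\varepsilon$, and $\Psi_0$ holds. Now suppose only $P_i$ is known to follow it. The position always contains the true states of its automata. If $P_i$ switches, it does so inside $\mathit{Win}_i$ and achieves $\Lambda_i$. If it never switches, the reports form a play won by the coordinator. Its own reports are true, so its local trace again lies in $\Lambda_i$. ∎

Theorem 4 covers specifications $\Phi_i$ that combine a global invariant with local liveness, such as mutual exclusion with starvation freedom in [3], provided each process sees when it is scheduled. Fairness is then a conjunction of local properties. The invariant can be taken out of the fairness assumption, because every history has a fair continuation.

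## 6 Related Work

**Distributed synthesis.** Undecidability goes back to Peterson and Reif [19] and to Pnueli and Rosner [20]. Decidable classes restrict the architecture or the specification [10, 16], or require recurring common knowledge of the state [2]. Bollig et al. [4] recently characterized the decidable $\omega$-regular message adversaries for two processes on a lossy link. These works decide exact realizability for a given information pattern. Our algorithms accept a weaker guarantee in exchange for arbitrary patterns, and our lower bounds survive a change of the pattern by the synthesizer. The coordinator of Section 5.2 follows the common-information method of [18].

**Limited communication.** The closest work is by Coulombe and Lynch [9]. They show that team games remain undecidable when the players communicate more slowly than they move, and become decidable at that threshold. Their question is whether the team can win using the channel. Theorem 1 gives a gap: the positive instances need no channel, and the negative instances have no finite-state solution even with it. By Theorem 3(i), no such gap is possible for safety or reachability objectives when rates are averaged.

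**Undecidable approximation problems.** Theorem 5 builds on $\mathrm{MIP}^*=\mathrm{RE}$ [12]. These results have recently been used to prove that quantum capacity [24] and Gaussian network capacity [25] are uncomputable. Our reduction combines subgroup tests with the cut-and-paste argument of communication complexity [14]. Lemma 6 can be seen as an approximate form of MacWilliams' theorem that weight-preserving linear maps between binary codes are coordinate permutations.

## 7 Conclusion

Letting a synthesizer add a little shared information restores termination exactly for those $\omega$-regular winning conditions that are intersections of a safety and a reachability property. It also does so for AGS with an invariant and local properties on jointly observable arenas. In these cases the size of a solution has a computable bound, so a search in the style of bounded synthesis can be stopped. For GR(1) and LTL, finite-state synthesis remains undecidable under every computable budget that is sublinear in the width.

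Several questions remain open. Our lower bounds do not apply to protocols with unbounded memory, or to a budget that is a fixed fraction of the width. The bounds in Section 5.1 are non-elementary, and we do not know whether this is necessary. Finally, our algorithms use a common clock and send their bits in bursts, and we have not shown that either can be avoided.
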